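# Sharp Conditions for a Linear Error Bound in the Ishikawa Iteration for Strictly Pseudocontractive Mappings in $q$-Uniformly Smooth Spaces, $1<q<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<q<2$, let $K$ be a closed convex subset of a real $q$-uniformly smooth Banach space $E$, and let $T:K\to K$ be a demicompact strictly pseudocontractive mapping with a fixed point. Fix Ishikawa parameters $\alpha_n\in(0,1)$ and $\beta_n\in[0,1]$ with $\sum\alpha_n=\infty$. We ask when the iteration converges and summable errors move its limit by at most a constant multiple of their total size. This holds for all such $E,K,T$ if and only if
$$\sum\alpha_n^{(4-q)/(2-q)}<\infty\quad\text{and}\quad\sum\alpha_n\beta_n^{\tau}<\infty,\qquad\text{where }\tau=\frac1{2-q}.$$
If $E$ ranges only over the spaces $L_q(\mu)$, and $K$ over sets with nonempty interior, the same equivalence holds with $\tau=(3-q)/(2-q)$. Errors are allowed in both steps of the iteration.

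**Key Words:** Ishikawa iteration with errors, strictly pseudocontractive mapping, error bound, $q$-uniformly smooth Banach space.

**MSC (2020):** 47H09, 47J26, 46B20.

## 1. Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $j$. Put $j_q(x)=\|x\|^{q-2}j(x)$ for $x\ne0$, and $j_q(0)=0$. Let $K\subset E$ be nonempty, closed and convex.

**Definition 1.1.** A mapping $A:K\to E$ is *$\lambda$-cocoercive*, where $\lambda>0$, if
$$\langle Ax-Ax',j(x-x')\rangle\ge\lambda\|Ax-Ax'\|^2,\qquad x,x'\in K.\tag{1.1}$$
A mapping $T:K\to K$ is *strictly pseudocontractive* [2] if $A=I-T$ is $\lambda$-cocoercive for some $\lambda$. Then $A$ is $1/\lambda$-Lipschitz and $T$ is $L$-Lipschitz, where $L=1+1/\lambda$.

**Definition 1.2.** $T$ is *compact* if it sends bounded sets to relatively compact sets. It is *demicompact* if every bounded sequence $\{x_n\}$ for which $\{x_n-Tx_n\}$ converges has a convergent subsequence.

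We study the Ishikawa iteration with errors in the sense of Xu [10]:
$$\begin{cases}y_n=(1-\beta_n-\theta_n)x_n+\beta_nTx_n+\theta_nv_n,\\ x_{n+1}=(1-\alpha_n-\gamma_n)x_n+\alpha_nTy_n+\gamma_nu_n.\end{cases}\tag{1.2}$$
Here $\{u_n\}$ and $\{v_n\}$ are bounded sequences in $K$, and both lines are convex combinations. The total size of the errors is measured by $\Gamma=\sum(\gamma_n+\alpha_n\theta_n)$.

Building on Osilike and Udomene [6], Zeng, Lee and Wong stated the following result. They asked whether the inner errors $\theta_nv_n$ can also be admitted.

**Theorem 1.1** (as stated in [12]). *Let $E$ be $q$-uniformly smooth, with constant $c_q$ in (2.1) below. Let $T$ be strictly pseudocontractive and either compact or demicompact, with a fixed point. Assume that $\theta_n=0$, $\sum\gamma_n<\infty$, $\sum\alpha_n=\infty$, and*
$$\limsup\alpha_n<\lambda(q/c_q)^{1/(q-1)},\qquad\limsup\beta_n<1/L,\qquad\sum\alpha_n\beta_n^{\min\{1,q-1\}}<\infty.$$
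*If $\{x_n\}$ is bounded, then it converges strongly to a fixed point.*

**Remark 1.1.** The proof in [12] passes from (1.1) to
$$\langle Ax-Ax',j_q(x-x')\rangle\ge\lambda^{q-1}\|Ax-Ax'\|^q.$$
This step is invalid for $q<2$. In the Euclidean plane, take $A(s,t)=(0,t)$ and $x-x'=(1,\varepsilon)$ with $\varepsilon$ small. We use only (1.1), and we do not rely on Theorem 1.1.

A convergence theorem does not say which fixed point is reached. When there are many, one would like small errors to change the limit only a little.

**Definition 1.3.** The parameters $\{\alpha_n\},\{\beta_n\}$ give a *linear error bound* for $T$ if the following holds for each $x_1\in K$ and all bounded $\{u_n\},\{v_n\}$ in $K$. There is a constant $C$ such that, whenever $\Gamma\le1$, the sequence (1.2) converges to a fixed point $p$ with
$$\|p-p_0\|\le C\,\Gamma,$$
where $p_0$ is the limit obtained without errors.

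Stability of fixed point iterations is a classical subject; see Harder and Hicks [5]. If each step is nonexpansive, the effects of the errors merely add up. This is the case for nonexpansive $T$, whose inexact iterations are analysed in [1]. In 2-uniformly smooth spaces it is also the case for short Mann steps of a strict pseudocontraction (Zhou [14]; see also Sipoş [7]). Without such smoothness, Chidume, Abbas and Ali [3] proved convergence results for the Mann iteration under $\sum\alpha_n^2<\infty$. Convergence criteria for Ishikawa sequences with additive errors appear in [13]. We know of no earlier characterization of the parameters that give a linear error bound when $q<2$.

We obtain one in terms of the condition
$$\sum_{n=1}^\infty\left(\alpha_n^{(4-q)/(2-q)}+\alpha_n\beta_n^\tau\right)<\infty.\tag{$S_\tau$}$$
Two settings are considered, both with $1<q<2$.

**(I)** $E$ is any $q$-uniformly smooth space, $K$ is any nonempty closed convex subset, and $\tau=1/(2-q)$.

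**(II)** $E$ is any space $L_q(\mu)$, $K$ has nonempty interior, and $\tau=(3-q)/(2-q)$.

Suppose that $0<\alpha_n<1$ and $\sum\alpha_n=\infty$. In each setting, $(S_\tau)$ is necessary and sufficient for a linear error bound to hold for all demicompact strict pseudocontractions with a fixed point. Thus a series $\sum\alpha_n\beta_n^\tau$ of the kind used in [12] does govern the inner step, and its best exponent is not determined by the power type of smoothness alone. For $q=3/2$, the exponent is $1/2$ in Theorem 1.1, $2$ in (I), and $3$ in (II).

## 2. Preliminaries

From now on, $1<q<2$. By [9], $E$ is $q$-uniformly smooth exactly when, for some $c_q$,
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+c_q\|y\|^q,\qquad x,y\in E.\tag{2.1}$$
Such a space is reflexive, and (2.1) passes to $\mathbb R\oplus_qE$. By [11], there is a constant $L_*$ such that
$$\|j_q(x)-j_q(y)\|\le L_*\|x-y\|^{q-1}.\tag{2.2}$$
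Conversely, a norm whose derivative is $(q-1)$-Hölder on the unit sphere is $q$-uniformly smooth.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In the lemmas, the positive constants $c,C$ depend only on $q,\lambda,L_*$ and may change from line to line. In $L_q(\mu)$ we have $j_q(x)=g\circ x$, where $g(s)=|s|^{q-2}s$, and
$$|g(s+t)-g(s)|\asymp|t|(|s|+|t|)^{q-2}\le\min\{|t||s|^{q-2},|t|^{q-1}\}.\tag{2.3}$$

**Lemma 2.1** (standard; cf. [8]). *Suppose that nonnegative sequences satisfy $a_{n+1}\le(1+\delta_n)a_n-c_n+b_n$, with $\sum(\delta_n+b_n)<\infty$. Then $\{a_n\}$ converges and $\sum c_n<\infty$.*

The next lemma is a mean value theorem.

**Lemma 2.2.** *Let $E$ be $q$-uniformly smooth, let $A:K\to E$ be $\lambda$-cocoercive, and let $x,x'\in K$. Let $V$ be a finite-dimensional subspace of $\operatorname{span}(K-K)$ containing $x-x'$. Then there is a linear $\lambda$-cocoercive mapping $M:V\to E$ with $M(x-x')=Ax-Ax'$.*

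**Proof.** After enlarging $V$, we may assume that it is the direction space of a polytope in $K$ containing $x$ and $x'$. For each $h$, the set
$$C_h=\{b:\langle b,j(h)\rangle\ge\lambda\|b\|^2\}$$
is closed, bounded and convex. Hence averages and derivatives of $\lambda$-cocoercive mappings are $\lambda$-cocoercive.

Shrink the segment $[x',x]$ by the factor $1-\varepsilon$ towards a relative interior point of the polytope. Near the new segment, mollify $A$ in the directions of $V$ at a sufficiently small scale. Let $M_\varepsilon$ be the mean, along this segment, of the derivative of the mollified mapping. Then $M_\varepsilon h\in C_h$ for all $h\in V$, and $M_\varepsilon(x-x')\to Ax-Ax'$ as $\varepsilon\to0$. Take a weak subsequential limit on a basis of $V$. ∎

## 3. Main Results

In the first three lemmas, $E$ is $q$-uniformly smooth, $T$ maps $K$ into itself, and $A=I-T$ satisfies (1.1).

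By (2.2), replacing $j_q(h)$ by $j_q(h+k)$ in a pairing with $b$ costs at most $L_*\|b\|\|k\|^{q-1}$. The key point is that the two exponents can be exchanged when $b$ is an increment of $A$.

**Lemma 3.1.** *Let $h=x-x'$ and $b=Ax-Ax'$, where $x,x'\in K$. If $k\in\operatorname{span}(K-K)$ and $R>\|h\|+\|k\|+\|b\|$, then*
$$\langle b,j_q(h+k)\rangle\ge\lambda R^{q-2}\|b\|^2-LL_*\|k\|\|b\|^{q-1}.$$

**Proof.** We may assume that $b,k\ne0$. Take $M$ from Lemma 2.2 on $\operatorname{span}\{h,k\}$, and put
$$h_1=h+k,\qquad h_2=h-\frac{\|b\|}{\|k\|}k,\qquad t=\frac{\|k\|}{\|k\|+\|b\|}.$$
Then $h=(1-t)h_1+th_2$, so $b=(1-t)Mh_1+tMh_2$. Therefore
$$\langle b,j_q(h_1)\rangle=(1-t)\langle Mh_1,j_q(h_1)\rangle+t\langle Mh_2,j_q(h_2)\rangle+t\langle Mh_2,j_q(h_1)-j_q(h_2)\rangle.$$
Since $\|h_i\|\le R$ and $\|\cdot\|^2$ is convex, the first two terms add up to at least $\lambda R^{q-2}\|b\|^2$. Since $\|Mh_2\|\le L\|b\|$, the last term has modulus at most
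$$LL_*\|k\|\|b\|(\|k\|+\|b\|)^{q-2}\le LL_*\|k\|\|b\|^{q-1}.\qquad∎$$

**Lemma 3.2.** *In setting (II), there is $R_0=R_0(q,\lambda)\ge1$ such that $h=x-x'$ and $b=Ax-Ax'$ always satisfy*
$$\int_{\{|b|>R_0|h|\}}|b|^q\,d\mu\lesssim\langle b,j_q(h)\rangle.$$

**Proof.** For $0<t<1$, put $w=b\,\mathbf 1_{\{t|b|>|h|\}}$ and $D=\langle b,j_q(h)\rangle$. Since $K$ has interior points, Lemma 2.2 provides $M$ on $\operatorname{span}\{h,w\}$. Let $m=\langle Mw,j_q(h)\rangle$.

The function $\Delta_s=j_q(h+sw)-j_q(h)$ vanishes wherever $w$ does. Hence
$$0\le\langle M(h+sw),j_q(h+sw)\rangle\le D+sm+\langle w,\Delta_s\rangle+C|s|^q\|w\|^q.$$
Taking $s=1$ gives $-m\le D+C\|w\|^q$. Where $w\neq0$ we have $|h|<t|w|$, so (2.3) gives $\langle w,\Delta_{-t}\rangle\le-ct^{q-1}\|w\|^q$. Taking $s=-t$, we get
$$ct^{q-1}\|w\|^q\le2D+Ct\|w\|^q.$$
As $q-1<1$, the last term is absorbed on the left for a small fixed $t$. Put $R_0=1/t$. ∎

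**Lemma 3.3.** *Assume (I) or (II), and let $\alpha,\beta\in[0,1]$. For $x\in K$, write $y=(1-\beta)x+\beta Tx$ and $\Phi x=(1-\alpha)x+\alpha Ty$, and similarly for $x'\ne x$. Put*
$$s^2=\beta\|Ax-Ax'\|^2+\|Ay-Ay'\|^2.$$
*Then*
$$\|\Phi x-\Phi x'\|^q\le\left(1+C\alpha^{\frac{4-q}{2-q}}+C\alpha\beta^\tau\right)\|x-x'\|^q-c\,\alpha s^2\|x-x'\|^{q-2}.\tag{3.1}$$

**Proof.** After a dilation, we may assume that $d=x-x'$ has norm one. Put $a=Ax-Ax'$ and $b=Ay-Ay'$. Then
$$d':=y-y'=d-\beta a,\qquad d_+:=\Phi x-\Phi x'=d-\alpha(\beta a+b),$$
and all these vectors have norm $\lesssim1$. By convexity,
$$\|d_+\|^q\le1-q\alpha\langle\beta a+b,j_q(d_+)\rangle.$$
Let $\sigma=\alpha+\beta^{\tau(2-q)/2}$. It suffices to prove
$$\langle\beta a+b,j_q(d_+)\rangle\ge cs^2-C\sigma s^q,\tag{3.2}$$
because Young's inequality gives $C\sigma s^q\le\frac c2s^2+C'\sigma^{2/(2-q)}$.

*Setting (I).* Here $\sigma=\alpha+\sqrt\beta$. We have
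$$\|d_+-d\|\le2\alpha s,\qquad\|d_+-d'\|\le\sigma s,\qquad\beta\|a\|^{q-1}\le s^{q-1}.$$
Also $a,b\in\operatorname{span}(K-K)$, since $T$ is a self-mapping. Apply Lemma 3.1 to $(d,a)$ with $k=d_+-d$, and to $(d',b)$ with $k=d_+-d'$. This gives (3.2).

*Setting (II).* Here $\sigma=\alpha+\beta^{(3-q)/2}$. If $\max\{\alpha,\beta\}$ exceeds a fixed positive constant, the previous case gives (3.2). So we may assume that $\alpha$ and $\beta$ are small, and in particular that $\beta R_0\le1/2$. Put
$$D=\beta\langle a,j_q(d)\rangle+\langle b,j_q(d')\rangle,\qquad S_1=\{|a|>R_0|d|\},\qquad S_2=\{|b|>R_0|d'|\}.$$
By (1.1) and Lemma 3.2,
$$s^2+\beta\int_{S_1}|a|^q+\int_{S_2}|b|^q\lesssim D.\tag{3.3}$$
The left side of (3.2) is at least $D-\int(F_1+F_2)$, where
$$F_1=\beta|a|\,|g(d_+)-g(d)|,\qquad F_2=|b|\,|g(d_+)-g(d')|.$$
Outside $S_1$ we have $|a|\le2R_0|d'|$. Use the first bound in (2.3) for $F_i$ outside $S_i$, and the second on $S_i$. This gives
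$$F_1\lesssim\begin{cases}\alpha\beta|a|^{q-1}(\beta|a|+|b|)&\text{off }S_1,\\ \alpha^{q-1}\beta(|a|^q+|b|^q)&\text{on }S_1,\end{cases}$$
$$F_2\lesssim\begin{cases}\alpha|b|^q+\beta|b||a|^{q-1}&\text{off }S_1\cup S_2,\\ \alpha|b|^q+\beta|a||b|^{q-1}&\text{on }S_1\setminus S_2,\\ (\alpha^{q-1}+\beta^{q-1})|b|^q&\text{on }S_2\setminus S_1,\\ \alpha^{q-1}|b|^q+|b|(\beta|a|)^{q-1}&\text{on }S_1\cap S_2.\end{cases}$$
Hölder's inequality gives $\beta\int|b||a|^{q-1}\le\beta^{(3-q)/2}s^q$. For $\eta>0$, Young's inequality gives
$$|a||b|^{q-1}\le\eta|a|^q+C_\eta|b|^q,\qquad|b|(\beta|a|)^{q-1}\le\eta|b|^q+C_\eta\beta^q|a|^q.$$
Using (3.3) and $\alpha+\beta\le\sigma$, we conclude that
$$\int(F_1+F_2)\lesssim\left(\eta+\alpha^{q-1}+C_\eta\beta^{q-1}\right)D+C_\eta\sigma s^q.$$
Choose $\eta$ small, and then the bound on $\alpha,\beta$ small. Now (3.2) follows from (3.3). ∎

For the converse we use two spaces of sequences $z=(z_0,z_1,\dots)$, with unit coordinate vectors $e_m$. One is $\ell_q$. The other, denoted by $Y$, is $\ell_2$ with the equivalent norm
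$$\|z\|=|z|_2+\sum_{m\ge1}r_m^{q-1}N_m(z),\qquad N_m(z)=\left(z_m^2+r_m^2|z|_2^2\right)^{1/2},\qquad r_m=2^{-m}.$$
In either space, let
$$\mathcal G=\{z:\ z_0>0,\ \ r_mz_0\le z_m\le2r_mz_0\ \text{ for all }m\ge1\}.$$
On $\mathcal G$ we have $z_0\asymp\|z\|$. For unit vectors $z$ and $h$, write $B=\langle z-h,j(z)-j(h)\rangle$.

**Lemma 3.4.** *Let $X$ be $\ell_q$ or $Y$. Then $X$ is $q$-uniformly smooth, and $B\gtrsim\|z-h\|^2$ for all unit vectors $z,h$.*

*If moreover $h\in\mathcal G$, $m\ge1$ and $r=r_m$, then there is $\nu\asymp r^{q-1}$ such that, for all unit vectors $z$,*
$$\left|r\langle e_m,j(z)-j(h)\rangle-\nu(z_m-h_m)\right|\lesssim B+r\|z-h\|.\tag{3.4}$$
*When $X=Y$, we also have*
$$|\langle e_m,j(z)\rangle|\lesssim r^{q-1}+\|z-h\|.\tag{3.5}$$

**Proof.** For $\ell_q$, the first two assertions are the classical $q$-uniform smoothness and 2-uniform convexity [9]. The quotient
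$$\frac{|g(s)-g(1)-g'(1)(s-1)|}{(g(s)-g(1))(s-1)}$$
is bounded, since it has a finite limit at $1$ and tends to $0$ at infinity. Rescale by $h_m\asymp r$. With $\nu=rg'(h_m)$, the left side of (3.4) is then $\lesssim(g(z_m)-g(h_m))(z_m-h_m)\le B$.

Now let $X=Y$. On the unit sphere, $j$ is the derivative of the norm. There the derivative of $N_m$ is bounded uniformly in $m$ and is $C/r_m$-Lipschitz. So, with $\delta=\|z-h\|$,
$$\|j(z)-j(h)\|\lesssim\delta+\sum_mr_m^{q-1}\min\{1,\delta/r_m\}\lesssim\delta^{q-1}.$$
Thus $Y$ is $q$-uniformly smooth.

Every Hilbert norm $N$ satisfies
$$\langle z-h,N'(z)-N'(h)\rangle=\frac{N(z)+N(h)}2\,N\!\left(\frac z{N(z)}-\frac h{N(h)}\right)^2.$$
The summand $|\cdot|_2$ of the norm therefore gives $B\gtrsim\|z-h\|^2$. Put
$$f(s)=\frac s{\sqrt{1+s^2}},\qquad s=\frac{z_m}{r|z|_2},\qquad s_0=\frac{h_m}{r|h|_2}\in(0,2].$$
The summand $r^{q-1}N_m$ gives
$$B\gtrsim r^q\sqrt{1+s^2}\,(f(s)-f(s_0))^2\gtrsim r^q\left|f(s)-f(s_0)-f'(s_0)(s-s_0)\right|.\tag{3.6}$$
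The last inequality is checked separately for $|s|\le3$ and $|s|>3$. Next,
$$\langle e_m,j(z)\rangle=r^{q-1}f(s)+z_m\Theta(z),\qquad\Theta(z)=\frac1{|z|_2}+\sum_{i\ge1}\frac{r_i^{q+1}}{N_i(z)}.$$
Since $N_i(z)\ge r_i|z|_2$, the function $\Theta$ is bounded and Lipschitz on the unit sphere. As $|z_m|\lesssim r+\|z-h\|$, this proves (3.5).

Finally, take $\nu=r^{q-1}f'(s_0)/|h|_2$. Then
$$\left|r^qf'(s_0)(s-s_0)-\nu(z_m-h_m)\right|\lesssim|z_m|\,\|z-h\|\lesssim B+r\|z-h\|.$$
Together with (3.6) and the Lipschitz continuity of $z_m\Theta(z)$, this gives (3.4). ∎

The next lemma produces one linearized Ishikawa step that lengthens a given vector of $\mathcal G$ and keeps it in $\mathcal G$. We call a linear operator $M$ *strongly accretive* if $\inf_{\|z\|=1}\langle Mz,j(z)\rangle>0$.

**Lemma 3.5.** *There are $\lambda_0,\alpha_0,c>0$, depending only on $q$, with the following property. Let $h\in\mathcal G$, $0<\alpha<1$ and $0\le\beta\le1$. Consider one of the cases*

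- *(A) $X=\ell_q$ and $\varepsilon=\alpha^{(4-q)/(2-q)}$;*
- *(B) $X=\ell_q$, $\beta>0$ and $\varepsilon=\alpha\beta^{(3-q)/(2-q)}$;*
- *(C) $X=Y$, $\beta>0$, $\alpha\le\alpha_0$ and $\varepsilon=\alpha\beta^{1/(2-q)}$.*

*Then there are strongly accretive, $\lambda_0$-cocoercive linear operators $M_1,M_2$ on $X$ such that*
$$h_+=(1-\alpha)h+\alpha(I-M_2)(I-\beta M_1)h$$
*belongs to $\mathcal G$ and satisfies $\|h_+\|\ge(1+c\varepsilon)\|h\|$.*

**Proof.** Assume that $\|h\|=1$. Let $r=r_m$ be small; it is specified below. Put
$$\varphi=j(h),\qquad k=r(e_m-\varphi(e_m)h),\qquad\psi(z)=\nu(z_m-h_m\varphi(z)).$$
Then $\varphi(k)=\psi(h)=0$, $\|k\|\lesssim r$, $k_m\asymp r$ and $\psi(k)\asymp r^q$.

*Step 1: a family of cocoercive operators.* For $0<|t|\le t_0$, define
$$Q_tz=z-(1-c_t)\varphi(z)h-t\big(\varphi(z)k-\psi(z)h\big),\qquad c_t=C_1t^2r^2.$$
When $X=Y$ and $|t|=r^{q-2}$, define $Q'_t$ by the same formula with the term containing $\psi$ omitted. We claim that these operators are strongly accretive and uniformly cocoercive if $t_0$ is small, $C_1$ is large, and $r$ is so small that $c_t\le1/2$.

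By symmetry, it is enough to test unit vectors $z$ with $\varphi(z)\ge0$. Write $z^*=j(z)$. Then $B$ is the sum of the nonnegative numbers $1-\varphi(z)$ and $1-z^*(h)$, and consequently
$$1-\varphi(z)z^*(h)\ge B/3\gtrsim\|z-h\|^2\gtrsim\|z-\varphi(z)h\|^2.\tag{3.7}$$
Let $\Omega=\varphi(z)z^*(k)-\psi(z)z^*(h)$. It differs by $O(B)$ from the expression inside the modulus in (3.4). Hence
$$|t\Omega|\le Ct_0B+C|t|r\sqrt B\le B/12+c_t/2$$
for suitable $t_0$ and $C_1$. For $Q'_t$ the corresponding quantity is $\Omega=\varphi(z)z^*(k)$. By (3.5), $|t\Omega|\lesssim r^{q-1}(r^{q-1}+\sqrt B)$, which gives the same bound. In both cases,
$$\langle Qz,z^*\rangle=(1-c_t)\big(1-\varphi(z)z^*(h)\big)+c_t-t\Omega\ge B/12+c_t/2,$$
whereas $\|Qz\|^2\lesssim B+c_t$. The claim follows.

*Step 2: growth of the norm.* We take $M_2=\Lambda Q_t$ with $\Lambda\ge1$. We choose $M_1$ so that $\beta M_1h=ph-t'k$, with $p\ge0$ and $tt'\le0$. Since $Q_th=c_th-tk$ and $Q_tk=k+t\psi(k)h$, we obtain
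$$h_+=(1+\alpha G)h+\alpha\vartheta k,$$
where
$$\vartheta=\Lambda t(1-p)+(1-\Lambda)t',\qquad G=\Lambda|tt'|\psi(k)+(1-p)(1-\Lambda c_t)-1.$$
In particular,
$$\|h_+\|\ge\varphi(h_+)=1+\alpha G,\qquad G\ge\Lambda|tt'|\psi(k)-p-\Lambda c_t.$$
Below, $\eta$ is a small constant, and "$r\simeq\rho$" means that $r$ is the largest power of $1/2$ not exceeding $\rho$.

In case (A), take $\Lambda=1$, $|t|=t_0$, $M_1=r^2I$ and $r\simeq(\eta\alpha)^{1/(2-q)}$. Then $|G|\lesssim r^2$ and $|\vartheta|\asymp t_0$. Apply convexity of $|\cdot|^q$ in each coordinate, keeping the second-order term in coordinate $m$. As $\varphi(k)=0$, this gives $\|h+sk\|^q\ge1+cs^2r^q$ for $|s|\le1$. For small $\eta$ it follows that
$$\|h_+\|\ge(1-C\alpha r^2)(1+c\alpha^2r^q)\ge1+c'\alpha^{(4-q)/(2-q)}.$$

In case (B), take $\Lambda=1$, $|t|=t_0\sqrt\beta$, and $M_1=Q_{t_1}$ with $|t_1|=t_0$ and $tt_1<0$. Let $r\simeq(\eta\sqrt\beta)^{1/(2-q)}$. Then
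$$G\ge t_0^2\beta\left(c\sqrt\beta\,r^q-2C_1r^2\right)\gtrsim\beta r^2\gtrsim\beta^{(3-q)/(2-q)}.$$

In case (C), take $|t|=t_0$, and $M_1=\delta Q'_{t_1}$ with $|t_1|=r^{q-2}$ and $tt_1<0$. Then
$$G\ge\delta\beta r^{2q-2}(c\Lambda t_0-C_1)-\Lambda C_1t_0^2r^2.$$
First fix $\Lambda$ with $c\Lambda t_0-C_1\ge1$. Next let $r\simeq(\eta\delta\beta)^{1/(4-2q)}$, with $\eta$ so small that $G\ge r^2$. Now $|t'|=\delta\beta r^{q-2}\lesssim\sqrt{\delta/\eta}$, so we can fix $\delta$ small enough that $|t'|\le t_0/4$. We obtain $G\gtrsim\beta^{1/(2-q)}$.

In each case, the choice of constants makes $r$ as small as we need, uniformly in $h,\alpha,\beta$.

*Step 3: staying in $\mathcal G$.* We have $h_+=\xi h+\alpha\vartheta re_m$, with $\xi\in[1/2,2]$ when $r$ is small. Among the ratios $h_i/(r_ih_0)\in[1,2]$, only the one with $i=m$ changes, and it changes by $\alpha\vartheta/(\xi h_0)$. This has modulus at most $1/2$ if $t_0$ is small in cases (A) and (B), and if $\alpha_0$ is small in case (C). Its sign is the sign of $t$, which is still free. Choose $t>0$ if the ratio is at most $3/2$, and $t<0$ otherwise. ∎

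We now prove the two halves of the characterization.

**Theorem 3.1.** *Assume (I) or (II), with the corresponding $\tau$. Let $T:K\to K$ be strictly pseudocontractive with a fixed point, and let $\alpha_n,\beta_n\in[0,1]$ satisfy $(S_\tau)$. Let $\{x_n\}$ be given by (1.2) with $\Gamma<\infty$, and let $\{z_n\}$ be the sequence without errors with $z_1=x_1$.*

*(a) The sequence $\{x_n\}$ is bounded, and*
$$\sup_n\|x_n-z_n\|\le C\,\Gamma e^{L\Gamma},$$
*where $C$ does not depend on $\{\gamma_n\}$ or $\{\theta_n\}$.*

*(b) If also $\sum\alpha_n=\infty$ and $T$ is compact or demicompact, then $\{x_n\}$ converges strongly to a fixed point. In particular, a linear error bound holds.*

**Proof.** Let $\varepsilon_n$ be the $n$th term of $(S_\tau)$, and let $\Phi_n$ be the $n$th step without errors. By (3.1), $\Phi_n$ is $(1+C\varepsilon_n)$-Lipschitz. Fix a fixed point $p$, and let $R$ bound all $\|u_n-p\|$ and $\|v_n-p\|$. Then $x_{n+1}=\Phi_nx_n+w_n$, where
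$$\|w_n\|\le L(\gamma_n+\alpha_n\theta_n)(\|x_n-p\|+R).$$
Put $P=\prod(1+C\varepsilon_n)<\infty$. By induction,
$$\|x_n-p\|+R\le Pe^{L\Gamma}(\|x_1-p\|+R),\qquad\|x_n-z_n\|\le P\sum_i\|w_i\|.$$
This proves (a). By Lemma 2.1, $\lim\|x_n-p\|$ exists for every fixed point $p$.

Let $s_n$ be the quantity $s$ of Lemma 3.3 for the pair $x_n,p$. Since $\{x_n\}$ is bounded, (3.1) gives
$$\|x_{n+1}-p\|^q\le\|x_n-p\|^q-c'\alpha_ns_n^2+C'(\varepsilon_n+\|w_n\|).$$
Hence $\sum\alpha_ns_n^2<\infty$. Moreover,
$$\|Ax_n\|\le\|A(x_n-\beta_nAx_n)\|+\beta_n\|Ax_n\|/\lambda\le Ls_n.$$
If $\sum\alpha_n=\infty$, it follows that $Ax_n\to0$ along a subsequence. Under either compactness assumption, a further subsequence of $\{x_n\}$ converges, and its limit $p$ is a fixed point. Since $\lim\|x_n-p\|$ exists, the whole sequence converges to $p$. ∎

**Theorem 3.2.** *Let $0<\alpha_n<1$, $0\le\beta_n\le1$ and $\sum\alpha_n=\infty$. Suppose that $(S_\tau)$ fails, where $\tau$ is the exponent of (I) or of (II). Then there exist*

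- *a $q$-uniformly smooth space $E$, which is $\ell_q$ in setting (II),*
- *a bounded closed convex set $K\subset E$ with nonempty interior,*
- *a demicompact strictly pseudocontractive mapping $T:K\to K$,*
- *points $x_1,u_1\in K$ and positive numbers $\delta_N\to0$,*

*with the following properties. The iteration without errors converges to the fixed point $0$. The iteration whose only nonzero error coefficient is $\gamma_1=\delta_N$ converges to a fixed point $p_N$, and*
$$\|p_N\|/\delta_N\to\infty.$$

**Proof.** *Step 1: a growing linear recursion.* If $\sum\alpha_n^{(4-q)/(2-q)}=\infty$, use case (A) of Lemma 3.5. Otherwise $\alpha_n\to0$ and $\sum\alpha_n\beta_n^\tau=\infty$. Then use case (C) in setting (I), and case (B) in setting (II).

Start from a unit vector $h^{(2)}\in\mathcal G$ and apply the lemma for $n=2,3,\dots$. At indices where its hypotheses on $\alpha_n,\beta_n$ fail, take $M_1=M_2=2^{-n}I$. This multiplies the vector by a scalar that is at least $1-2^{1-n}$. We obtain strongly accretive, uniformly cocoercive operators $M_{1,n},M_{2,n}$ on $X$ such that
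$$h^{(n+1)}=(1-\alpha_n)h^{(n)}+\alpha_n(I-M_{2,n})(I-\beta_nM_{1,n})h^{(n)}\in\mathcal G,\qquad h_0^{(n)}\to\infty.\tag{3.8}$$

*Step 2: a base mapping.* Let $E=\mathbb R\oplus_qX$ and $K=[-2,2]\times\{z:\|z\|\le1\}$. Let $Pz=z_0e_0$. This is the norm-one projection $z\mapsto\langle z,j(h)\rangle h$ with $h=e_0/\|e_0\|$. The proof of (3.7) applies to any unit vector $h$, so $I-P$ is cocoercive.

For $0<\kappa<1$ and a small $\eta\in(0,1/16)$, define
$$T_0(t,z)=\big(\kappa t,\,(1-\omega(t))Pz\big),\qquad\omega(t)=\eta|t|^q.$$
This is a compact $C^1$ self-mapping of $K$. The derivative of $A_0=I-T_0$ at $(t,z)\in K$ sends a unit vector $(\sigma,\zeta)$ to
$$\big((1-\kappa)\sigma,\ (1-\omega)(\zeta-P\zeta)+\omega\zeta+\omega'\sigma Pz\big).$$
Pair this vector with $j_q(\sigma,\zeta)$. Young's inequality gives
$$|\omega'\sigma|\,\|\zeta\|^{q-1}\le\tfrac12\omega\|\zeta\|^q+C\eta|\sigma|^q.$$
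So, for $\eta$ small in terms of $\kappa$, the pairing is at least
$$\tfrac12(1-\kappa)|\sigma|^q+\tfrac12\omega\|\zeta\|^q+c\|\zeta-P\zeta\|^2.$$
Therefore the derivatives of $A_0$ are uniformly cocoercive on $K$. They are strongly accretive when $t\ne0$, uniformly in $z$.

Start at $x_1=(1,0)$. The iteration for $T_0$ gives $x_n=(t_n,0)$ and $y_n=(t_n',0)$, where
$$t_n'=(1-\beta_n+\beta_n\kappa)t_n,\qquad t_{n+1}=(1-\alpha_n)t_n+\alpha_n\kappa t_n'.$$
Since $0<t_{n+1}\le(1-(1-\kappa)\alpha_n)t_n$, we have $t_n\to0$ and $\sum\alpha_nt_n<\infty$.

Consider the numbers $t_n$, together with those $t_n'$ for which $\beta_n>0$. They are polynomials in $\kappa$ of pairwise different degrees, so we can fix $\kappa$ for which they are all distinct. They accumulate only at $0$. Surround each of these numbers $t$ by an open interval contained in $(t/2,3t/2)$, with the intervals pairwise disjoint.

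*Step 3: prescribing derivatives along the orbit.* We use a cutoff argument in the spirit of Franks' lemma [4]. For $n\ge2$, assign $M_{2,n}$ to the point $(t_n',0)$. If $\beta_n>0$, also assign $M_{1,n}$ to $(t_n,0)$.

Let $o$ be one of these points, let $M$ be its operator, and put $\widetilde M=(1-\kappa)\oplus M$. This operator on $E$ is strongly accretive, and cocoercive with a constant independent of $o$. Add to $A_0$ the term
$$\chi(\|x-o\|)\,\big(\widetilde M-A_0'(o)\big)(x-o).$$
Here $\chi:[0,\infty)\to[0,1]$ is smooth, equals $1$ near $0$, and vanishes beyond a radius $\varrho$. We take $\varrho$ so small that the ball lies over the interval chosen for $o$. A logarithmic cutoff makes $\sup_s|s\chi'(s)|$ as small as we wish, for any $\varrho$.

The added term changes neither the first component nor the value at $o$, and the new derivative at $o$ is $\widetilde M$. Throughout the ball, the new derivative has the form $N+R$, where $N$ is a convex combination of $\widetilde M$ and $A_0'(o)$, and $\|R\|$ is as small as we wish. For unit vectors $d$,
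$$\langle Nd,j(d)\rangle\ge\max\{\lambda_1\|Nd\|^2,\ \mu_o\},$$
where $\mu_o>0$ and $\lambda_1>0$ is independent of $o$. For small $\|R\|$ it follows that
$$\langle(N+R)d,j(d)\rangle\ge\tfrac14\lambda_1\|(N+R)d\|^2+\tfrac14\mu_o.\tag{3.9}$$

Make all these modifications, call the result $A$, and put $T=I-A$. For small radii, $T$ maps $K$ into $K$. Also $\|(T-T_0)(t,z)\|\le C|t|$. Thus $A$ is continuous, equals $A_0$ on $\{t=0\}$, and is $C^1$ elsewhere. Integrating the derivative along segments, and using the convexity of the sets $C_h$, shows that $A$ is cocoercive.

To see that $T$ is demicompact, suppose that $A(s_i,z^i)$ converges. Its first component shows that $s_i$ converges to some $t$. If $t=0$, then $(T-T_0)(s_i,z^i)\to0$, and compactness of $T_0$ gives a convergent subsequence. If $t\ne0$, then $A(t,z^i)$ converges. By Step 2 and (3.9), $\|A(t,z)-A(t,z')\|\ge\mu_t\|z-z'\|$ for some $\mu_t>0$. Hence $\{z^i\}$ converges.

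*Step 4: choice of the radii and of the errors.* The radii may still be decreased, and we fix them inductively. Suppose that the modifications for steps $2,\dots,N$ have been made, and no others.

Take $u_1=(1,h^{(2)})$ and $\gamma_1=\delta$, with no other errors. Then $x_2=(t_2,\delta h^{(2)})$. The first coordinates of $x_n$ and $y_n$ remain $t_n$ and $t_n'$. By the chain rule and (3.8),
$$x_{N+1}=\big(t_{N+1},\ \delta h^{(N+1)}+o(\delta)\big)\qquad(\delta\to0).$$
Fix $\delta=\delta_N<\min\{1/N,1-\alpha_1\}$ so small that the coordinate $z_0$ of $x_{N+1}$ is at least $\zeta_N:=\frac12\delta_Nh_0^{(N+1)}$.

For $n>N$, the iteration uses only values of $T_0$. Each step multiplies $z-Pz$ by $1-\alpha_n$, and multiplies $z_0$ by a number in $[1-2\alpha_n\omega(t_n),1]$. Since $\sum\alpha_nt_n<\infty$,
$$\pi:=\prod_{n\ge1}\big(1-2\alpha_n\omega(t_n)\big)>0.$$
Hence $\{x_n\}$ converges to a fixed point $p_N\in\{0\}\times\mathbb Re_0$ with $\|p_N\|\ge\pi\zeta_N$.

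For $n>N$, the coordinates $z_0$ of $x_n$ and $y_n$ are at least $\pi\zeta_N/2$. Require all later radii to be smaller than this number. The later modifications then leave this sequence unchanged. For the final mapping $T$ we therefore have
$$\|p_N\|/\delta_N\ge\tfrac12\pi h_0^{(N+1)}\to\infty,$$
while the sequence without errors is $(t_n,0)\to0$. ∎

Theorems 3.1 and 3.2 together give the characterization.

**Corollary 3.1.** *Let $1<q<2$, $0<\alpha_n<1$, $0\le\beta_n\le1$ and $\sum\alpha_n=\infty$. In each of the settings (I) and (II), the following are equivalent:*

*(i) a linear error bound holds for every $E$ and $K$ of that setting and every demicompact strictly pseudocontractive $T:K\to K$ with a fixed point;*

*(ii) $(S_\tau)$ holds for the exponent $\tau$ of that setting.*

**Remark 3.1.** For $\alpha_n=(n+1)^{-a}$ and $\beta_n=(n+1)^{-b}$, with $0<a\le1$ and $b\ge0$, the criterion reads
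$$a>\frac{2-q}{4-q}\qquad\text{and}\qquad a+\tau b>1.$$
For the Mann iteration ($\beta_n=0$), only the series $\sum\alpha_n^{(4-q)/(2-q)}$ remains. Its convergence is the exact criterion in each infinite-dimensional space $L_q(\mu)$ with arbitrary closed convex $K$, because such a space contains $\ell_q$ isometrically. In particular, no constant step gives a linear error bound for all these mappings.

**Remark 3.2.** Theorem 3.1 admits the inner errors asked about in [12], under $(S_\tau)$ in place of the step conditions of that paper. It assumes neither that $\{x_n\}$ is bounded nor that $\limsup\beta_n<1/L$. Since $(4-q)/(2-q)>3$, it also weakens the condition $\sum\alpha_n^2<\infty$ of [3] in the spaces considered here. We have shown $(S_\tau)$ to be necessary for the error bound, and we do not claim that it is necessary for convergence alone.

**Open Question.** What is the best exponent $\tau$ in $L_q(\mu)$ when $K$ may have empty interior? Theorems 3.1 and 3.2 place it between $1/(2-q)$ and $(3-q)/(2-q)$.

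## References

1. Bravo, M., Cominetti, R. and Pavez-Signé, M., Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces, arXiv:1705.09340.

2. Browder, F. E. and Petryshyn, W. V., Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl., 20, 197-228, 1967.

3. Chidume, C. E., Abbas, M. and Ali, B., Convergence of the Mann iteration algorithm for a class of pseudocontractive mappings, Appl. Math. Comput., 194, 1-6, 2007.

4. Franks, J., Necessary conditions for stability of diffeomorphisms, Trans. Amer. Math. Soc., 158, 301-308, 1971.

5. Harder, A. M. and Hicks, T. L., Stability results for fixed point iteration procedures, Math. Japon., 33, 693-706, 1988.

6. Osilike, M. O. and Udomene, A., Demiclosedness principle and convergence theorems for strictly pseudocontractive mappings of Browder-Petryshyn type, J. Math. Anal. Appl., 256, 431-445, 2001.

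7. Sipoş, A., A note on the Mann iteration for $k$-strict pseudocontractions in Banach spaces, arXiv:1605.02237.

8. Tan, K. K. and Xu, H. K., Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process, J. Math. Anal. Appl., 178, 301-308, 1993.

9. Xu, H. K., Inequalities in Banach spaces with applications, Nonlinear Anal., 16, 1127-1138, 1991.

10. Xu, Y. G., Ishikawa and Mann iterative processes with errors for nonlinear strongly accretive operator equations, J. Math. Anal. Appl., 224, 91-101, 1998.

11. Xu, Z. B. and Roach, G. F., Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, J. Math. Anal. Appl., 157, 189-210, 1991.

12. Zeng, L. C., Lee, G. M. and Wong, N. C., Ishikawa iteration with errors for approximating fixed points of strictly pseudocontractive mappings of Browder-Petryshyn type, Taiwanese J. Math., 10, 2006.

13. Zeng, L. C., Wong, N. C. and Yao, J. C., Strong convergence theorems for strictly pseudocontractive mappings of Browder-Petryshyn type, Taiwanese J. Math., 10, 837-849, 2006.

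14. Zhou, H., Convergence theorems for $\lambda$-strict pseudo-contractions in 2-uniformly smooth Banach spaces, Nonlinear Anal., 69, 3160-3173, 2008.
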